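# When Is Data Exchange Stable in Every Competitive Market?

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms can improve their predictions by exchanging data, but a firm loses customers when its rivals improve. We study the model of Tang, Song, Ray Chaudhury and Mehta, in which there are no side payments and the firms left out of a deviating coalition pool their data. There, a core-stable exchange always exists under winner-take-all demand and can fail to exist under logit demand. We ask: *which accuracy functions make a stable exchange possible whatever the demand?*

We answer this for all continuous monotone accuracy functions. A *consortium* is a minimal set of firms that can reach given accuracy targets with its own data. (i) If no part of a consortium can reach its targets by replacing the other members with outside firms, then an exact core exists under every monotone demand system that is continuous or, more generally, has compact range. (ii) Otherwise, some continuous demand system has an empty core, and no finite approximation factor holds across all demand systems. In particular, weakest-link accuracy always allows a stable exchange, and linear accuracy guarantees one exactly when no firm on a data-supply cycle has a second supplier. Finally, for a subclass that includes all the stable linear cases, we compute a core on a given grid of accuracy levels with polynomially many demand queries.

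## 1 Introduction

Firms that serve the same customers often hold the data that would help each other most. Sharing it makes their models more accurate, and also strengthens their competitors. Whether an agreement to share can last therefore depends on two things: how data turns into accuracy, and how accuracy turns into market share.

**Stability beyond a fixed demand model.** Tang, Song, Ray Chaudhury and Mehta [1] formulate this problem for an arbitrary monotone demand system and analyze two families. If all customers choose the most accurate firm, a core-stable exchange exists for all continuous monotone accuracy functions. If shares follow a logit rule, the core can be empty even for identical firms with linear accuracy.

Real demand need not belong to either family. Customers differ in taste, markets overlap only partly, and firms compete with some rivals more than with others. The organizer of an exchange can measure accuracy by training models, but may know little about demand. This leads to our question:

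> *For which accuracy functions does a core-stable data exchange exist in every competitive market?*

### 1.1 Our Contributions

There are $n$ firms. The accuracy of firm $i$ is a continuous nondecreasing function $P_i$ of the data it receives. Its market share rises weakly with its own accuracy and falls weakly with each rival's. A coalition may leave and exchange data internally, and the remaining firms then pool all their data.

**Consortia.** Give each firm a target accuracy. A *consortium* is a minimal nonempty set of firms whose data lets every member reach its target. It is *replaceable* if a nonempty proper subset of it can reach its targets using its own data and the data of the firms outside the consortium. This notion does not refer to demand.

**Our Findings: Replaceable Partners Are the Only Obstruction.**

- Our main result, Theorem 1, is a complete characterization. A core exists in every market if and only if no consortium is replaceable, for any targets. There is no intermediate case. If the condition fails, then for every finite $\beta$ some continuous market has no $\beta$-core.

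- The condition can be read off for standard accuracy models (Section 5). It always holds for *bottleneck* accuracy, where a firm's loss is set by its most important missing dataset. For linear accuracy, it holds exactly when every firm on a supply cycle has a single supplier. For the Leontief model in the experiments of [1], with at least two feature groups, it holds exactly when each group has one owner.

- Logit demand alone already singles out the bottleneck class. Take any non-bottleneck accuracy function with positive stand-alone accuracy. For every logit rule of [1], we can give the other firms affine functions with at most one supplier so that the core is empty (Theorem 4).

- For *one-tier* accuracy functions satisfying our condition, we compute a core on a grid of $L$ levels per firm with $O(n^3L)$ demand queries (Theorem 5). This covers the stable linear and Leontief cases above. We do not give an efficient algorithm for the general case.

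The existence proof uses no convexity. We apply Brouwer's theorem to the firms' aspiration levels and obtain a *chain* of aspirations along which every firm belongs to a consortium equally often. Irreplaceability forces these consortia to be nested, and nesting yields a stable exchange.

### 1.2 Further Related Work

**Data exchange markets.** Without competition, core-stable exchanges exist together with reciprocity requirements [2, 3], and with convex sharing costs if payoffs are concave [4]. See [5] for the complexity of fair and stable exchange. Among competitors, Tsoy and Konstantinov [6] find a partition in a variant of the $\alpha$-core of their data-sharing game. Other work designs pairwise exchange protocols [7] and strategyproof contracts [8]. To our knowledge, no earlier result characterizes core existence for arbitrary demand.

**Cores of games with externalities.** Scarf proved that balanced games have a core [9], and that strategic games with quasi-concave payoffs have an $\alpha$-core [10]. The closest result to our existence theorem is due to Masuzawa [11], who replaces convexity by an ordering of each player's strategies according to the harm they cause. We borrow his idea of combining coalitions' plans by a coordinatewise minimum, and our algorithm builds on his sequential method [12]. In his setting, a player's available actions do not depend on the coalition. Here a firm's attainable accuracy does, and a coalition can lower an outsider's accuracy by leaving.

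Our proof also uses set-valued labels in the manner of Shapley [13], Kuhn's triangulation [14], and a counting argument related to partnered aspirations [15, 16]. Conditions that guarantee a core for all preferences are known for partitioning games [17] and effectivity functions [18]. Theorem 4 is a maximal-domain result in the style of Gul and Stacchetti [19].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. In an exchange $x\in[0,1]^{n\times n}$, firm $i$ receives the fraction $x_{i,j}$ of firm $j$'s data. It always has its own data, so $x_{i,i}=1$. Its accuracy $P_i(x_i)\ge0$ is continuous and nondecreasing in the row $x_i$.

For $T\ni i$, write $P_i(T)$ for its accuracy with all the data of $T$ and no other data. Let $b_i=P_i(\{i\})$ be its *stand-alone accuracy*. By continuity, the data of $T$ can give firm $i$ any accuracy in $[b_i,P_i(T)]$. Rows are chosen independently, so we identify an exchange with its accuracy profile
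$$z\in Z=\prod_{i\in N}[b_i,P_i(N)].$$

**Definition 1 (Market).** A *market* is a map $u:Z\to[0,1]^N$ with compact range and $\sum_i u_i\le1$, such that $u_i$ is nondecreasing in $z_i$ and nonincreasing in $z_j$ for $j\ne i$.

The range is compact if $u$ is continuous or takes finitely many values. The latter covers the winner-take-all market. The definition also covers the logit markets of [1],
$$u_i(z)=\frac{g(z_i)}{\sum_j g(z_j)},$$
where $g$ is continuous and strictly increasing, $g(0)=0$, and shares are equal at $z=0$. Indeed, if $0\notin Z$ this map is continuous, and otherwise its range consists of a face of the simplex and the uniform vector.

A *cascade market* orders the firms and sets
$$u_i(z)=q_i(z_i)\prod_{h\text{ before }i}\bigl(1-q_h(z_h)\bigr).$$
Here each $q_i$ is continuous and nondecreasing with values in $[0,1]$, and $q_i\equiv1$ for the last firm. A customer inspects the firms in order and buys from the first she finds acceptable, as in [20]. These shares sum to one.

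**Definition 2 (Core-stable exchange [1]).** A *deviation* is a pair $(S,y)$ with $\emptyset\ne S\subseteq N$, such that
$$y_i\in[b_i,P_i(S)]\quad(i\in S),\qquad y_j=P_j(N\setminus S)\quad(j\notin S).$$
It *$\beta$-blocks* $z$ if $u_i(y)>\beta u_i(z)$ for every $i\in S$. An exchange is *$\beta$-core-stable* if no deviation $\beta$-blocks it. We omit $\beta$ when $\beta=1$.

**Definition 3 (Consortium).** Fix a *target* $\tau\in(\mathbb R\cup\{\infty\})^N$. A set $T$ *sustains* $i\in T$ if $P_i(T)\ge\tau_i$. A nonempty set is *self-sufficient* if it sustains all its members. A *consortium at $\tau$* is an inclusion-minimal self-sufficient set.

A consortium $C$ is *replaceable* if there is a nonempty $I\subsetneq C$ such that $I\cup(N\setminus C)$ sustains every firm in $I$. Otherwise it is *irreplaceable*.

Only comparisons between $\tau_i$ and the values $P_i(T)$ matter, so there are finitely many essentially different targets.

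**Example 1 (Three firms).** Suppose each $P_i(T)$ is $0$ or $1$, and firm 1 needs the data of either firm 2 or firm 3.

First let firm 2 need only the data of firm 1, and let firm 3 always have accuracy $0$. At the all-ones target, $\{1,2\}$ is a consortium. It is replaceable, because firm 1 can turn to firm 3.

Now let each of firms 2 and 3 need both other datasets. The only possible consortium with more than one member is $N$, which is irreplaceable. So the presence of substitutes is not by itself an obstruction.

**Theorem 1.** *For continuous nondecreasing accuracy functions $P_1,\dots,P_n$, the following are equivalent.*

1. *Every consortium, at every target, is irreplaceable.*
2. *Every market has a core-stable exchange.*
3. *Every cascade market has a core-stable exchange.*
4. *There is a finite $\beta\ge1$ such that every continuous market has a $\beta$-core-stable exchange.*

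We call such accuracy functions *universally stable*. Statement 2 implies statements 3 and 4 directly. Theorems 2 and 3 below give the remaining implications.

We repeatedly use one consequence of Definition 1:
$$z\le y\ \text{ and }\ z_i=y_i\quad\Longrightarrow\quad u_i(z)\ge u_i(y).\tag{1}$$

## 3 Irreplaceable Consortia

Throughout this section, every consortium is assumed irreplaceable.

**Theorem 2.** *If every consortium at every target is irreplaceable, then every market has a core-stable exchange.*

The idea is as follows. Give each firm an aspiration for its share, and consider the deviations that meet their members' aspirations. Assign each firm the lowest accuracy it has as a member of any of them. By (1), this profile meets all aspirations, provided that each firm takes part in some such deviation and none of them pushes an *outsider* below its assigned accuracy. We choose the aspirations so that every firm lies in a consortium at the assigned accuracies. The next lemma then protects the outsiders.

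**Lemma 1.** *Let $C$ be a consortium at $\tau$, and let $T$ be self-sufficient at $\tau$. Then $C\subseteq T$ or $C\cap T=\emptyset$.*

*Proof.* Let $I=C\cap T$. Since $T\subseteq I\cup(N\setminus C)$, the latter set sustains every firm in $I$. Irreplaceability gives $I=\emptyset$ or $I=C$. ∎

**Aspirations.** We first work on a finite grid $\Gamma=\prod_i\Gamma_i\subseteq Z$, where $\Gamma_i$ contains all the values $P_i(T)$. A *grid deviation* is a deviation $(S,y)$ with $y\in\Gamma$.

Rank the distinct values of $u_i$ on $\Gamma$ from the bottom. Let $r_i(z)\in\{1,\dots,R\}$ be the rank of $u_i(z)$, where $R=|\Gamma|$. An *aspiration* is a vector $t\in\{1,\dots,R+1\}^N$. A grid deviation $(S,y)$ *affords* $t$ if $r_i(y)\ge t_i$ for all $i\in S$. Define
$$\tau_i(t)=\min\{y_i:\ (S,y)\text{ affords }t,\ i\in S\},$$
with $\min\emptyset=\infty$. Let $U(t)$ be the union of the consortia at $\tau(t)$.

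**Lemma 2.**

*(a) If $t\le t'$, then $\tau(t)\le\tau(t')$.*

*(b) If $(S,y)$ affords $t$, then $S$ is self-sufficient at $\tau(t)$. In particular, $U(t)\neq\emptyset$.*

*(c) If $t_i=1$, then $i\in U(t)$. If $t_i=R+1$, then $i\notin U(t)$.*

*Proof.* For (a), a deviation that affords $t'$ also affords $t$.

For (b), each $i\in S$ has $\tau_i(t)\le y_i\le P_i(S)$. Every self-sufficient set contains a consortium.

For (c), if $t_i=1$, the deviation of $\{i\}$ affords $t$. Hence $\tau_i(t)=b_i$, and $\{i\}$ is a consortium. If $t_i=R+1$, no deviation with $i$ as a member affords $t$, so $\tau_i(t)=\infty$. ∎

**A balanced chain.** Write $\mathbf 1_U$ for the indicator vector of $U$, and $\mathbf 1=\mathbf 1_N$.

**Lemma 3.** *There are aspirations $t^0\le t^1\le\dots\le t^k\le t^0+\mathbf 1$ and positive weights $\lambda_0,\dots,\lambda_k$ summing to one such that*
$$\sum_{p=0}^k\lambda_p\,\mathbf 1_{U(t^p)}=\frac1{n+1}\,\mathbf 1.\tag{2}$$

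*Proof.* On the cube $Q=[1,R+1]^N$, define
$$F(\xi)=\int_{[0,1)}\mathbf 1_{U(\lfloor\xi+\theta\mathbf 1\rfloor)}\,d\theta,$$
with floors taken coordinatewise. If $\|\xi-\xi'\|_\infty\le\varepsilon$, the two integrands differ on a set of measure at most $n\varepsilon$. Thus $F$ is continuous. By Lemma 2(c), $F_i(\xi)=1$ when $\xi_i=1$, and $F_i(\xi)=0$ when $\xi_i=R+1$.

Map $\xi$ to $\xi+F(\xi)-\mathbf 1/(n+1)$, and clip each coordinate to $[1,R+1]$. By Brouwer's theorem, this continuous self-map of $Q$ has a fixed point $\xi$. The boundary values of $F$ exclude fixed points on the boundary. Hence $F(\xi)=\mathbf 1/(n+1)$.

Let $t^0,\dots,t^k$ be the successive values of $\lfloor\xi+\theta\mathbf 1\rfloor$ for $\theta\in[0,1)$. Each is taken on an interval of positive length, and we let $\lambda_p$ be that length. ∎

The next lemma uses both the chain and irreplaceability.

**Lemma 4.** *The chain in Lemma 3 satisfies $U(t^0)=N$.*

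*Proof.* Suppose $j\notin U(t^0)$. By (2), there is a smallest index $p$ with $j\in U(t^p)$. Let $C$ be a consortium at $\tau(t^p)$ containing $j$. By Lemma 2(a), $C$ is self-sufficient at $\tau(t^0)$, so it contains a consortium at $\tau(t^0)$. Choose a firm $h$ in that consortium. Then $h\in C\cap U(t^0)$.

Consider any $p'$ with $j\in U(t^{p'})$, and a consortium $C'\ni j$ at $\tau(t^{p'})$. Since $p'\ge p$, the set $C'$ is self-sufficient at $\tau(t^p)$. It meets $C$, so Lemma 1 gives $C\subseteq C'$. Therefore $h\in U(t^{p'})$.

Thus $h$ lies in every set of the chain that contains $j$, and also in $U(t^0)$. Coordinate $h$ of the sum in (2) exceeds coordinate $j$ by at least $\lambda_0>0$, a contradiction. ∎

**Construction of the core.**

**Lemma 5.** *The profile $z=\tau(t^0)$ lies in $\Gamma$, and no grid deviation blocks it.*

*Proof.* By Lemma 4, every firm lies in a consortium at $z$. So all coordinates of $z$ are finite, and $z\in\Gamma$.

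We claim that $z\le y$ for every $(S,y)$ that affords $t^0$. For members of $S$, this is the definition of $z$. For $j\notin S$, take a consortium $C\ni j$ at $z$. Lemmas 1 and 2(b) give $C\subseteq N\setminus S$. Hence
$$y_j=P_j(N\setminus S)\ge P_j(C)\ge z_j.$$

For each firm $i$, choose a deviation $(S,y)$ attaining the minimum that defines $z_i$. The claim and (1) give
$$r_i(z)\ge r_i(y)\ge t^0_i.$$
A grid deviation that blocks $z$ therefore affords $t^0+\mathbf 1$, and hence every $t^p$. By Lemma 2(b), all the sets $U(t^p)$ would then be nonempty. But summing the coordinates of (2) gives
$$\sum_p\lambda_p|U(t^p)|=\frac n{n+1}<1,$$
a contradiction. ∎

*Proof of Theorem 2.* Suppose every exchange is blocked. As $(S,y)$ ranges over all deviations, the open sets
$$\{v\in\mathbb R^N:\ v_i<u_i(y)\text{ for all }i\in S\}$$
cover the compact set $u(Z)$. So finitely many deviations suffice to block every exchange. Choose a grid containing their profiles and all the values $P_i(T)$. This contradicts Lemma 5. ∎

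The proof uses only (1) and compactness of the range. It therefore also applies to any continuous profit functions that are nonincreasing in the rivals' accuracies.

## 4 Replaceable Consortia

We now turn an arbitrary replaceable consortium into a market without a core. The accuracy functions remain fixed.

**Theorem 3.** *Suppose some consortium is replaceable. Then some cascade market has no core-stable exchange. Moreover, for every finite $\beta\ge1$, some continuous market has no $\beta$-core-stable exchange.*

Three kinds of deviation drive the proof. The whole consortium can improve as long as none of its members has reached its target. If one particular member reaches its target, it is replaced. If any other member does, the firms after it in the cascade withdraw their data.

**Ordering the firms.** Let $C$ be replaceable at $\tau$, and write $O=N\setminus C$ and $m=|C|$. Choose an inclusion-maximal $I$ among the nonempty proper subsets of $C$ whose members are all sustained by $I\cup O$. Since $I$ is not self-sufficient, $O\ne\emptyset$.

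**Lemma 6.** *The firms can be numbered so that $C=\{1,\dots,m\}$, $I=\{1,\dots,s\}$ with $s<m$, and $\rho_l<\tau_l$ for all $l\le m$, where*
$$\rho_l=P_l(\{1,\dots,l\})\quad(l<m),\qquad \rho_m=P_m(C\setminus I).$$

*Proof.* The set $C\setminus I$ is not self-sufficient. Give the number $m$ to a member that it fails to sustain.

Number the rest of $C$ in decreasing order. Let $T\subsetneq C$ be the nonempty set of members not yet numbered.

If $T\supsetneq I$, maximality of $I$ gives a firm in $T$ that $T\cup O$ fails to sustain. This firm is not in $I$, because $I\cup O$ sustains every firm of $I$. It is not sustained by $T$ either. Give it the number $|T|$.

If $T\subseteq I$, minimality of $C$ gives a firm that $T$ fails to sustain. Give it the number $|T|$. ∎

**The market.** Use the cascade order $1,\dots,n$. For $l\le m$, define
$$\eta_l=2^{-n-1}\prod_{h<l}\eta_h.$$
Let $q_l$ equal $1/2$ up to $\rho_l$, increase linearly to $1-\eta_l$ at $\tau_l$, and stay constant afterwards. Set $q_i\equiv1/2$ for $m<i<n$, and $q_n\equiv1$. All shares are positive.

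Call $l\le m$ *saturated* at $z$ if $z_l\ge\tau_l$. In that case, every firm after $l$ has share at most $\eta_l$.

**Lemma 7.** *Let $k\le m$, and suppose none of the firms $1,\dots,k$ is saturated at $z$. Then there are accuracies $y_l\in[b_l,\tau_l]$, for $l\le k$, that strictly raise the shares of all these firms, whatever the other accuracies are.*

*Proof.* Their shares depend only on the first $k$ accuracies. In a cascade, $\prod_{h<l}(1-q_h)=1-\sum_{h<l}u_h$. Hence the acceptance probabilities
$$q'_l=\frac{(1+\varepsilon)u_l(z)}{1-(1+\varepsilon)\sum_{h<l}u_h(z)}\qquad(l\le k)$$
multiply each of the first $k$ shares by $1+\varepsilon$. For small $\varepsilon>0$, we have $q_l(z_l)\le q'_l<1-\eta_l$. So $q'_l$ is attained at an accuracy in $[\rho_l,\tau_l]$, and $\rho_l\ge b_l$. ∎

*Proof of Theorem 3.* Fix any $z\in Z$. We consider three cases.

**Case I (some $l<m$ is saturated).** The coalition $\{l+1,\dots,n\}$ leaves and exchanges nothing. Firm $l$ falls to accuracy $\rho_l$, and the members have their stand-alone accuracies. Thus $q_h=1/2$ for $l\le h<n$. Each member now has share at least
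$$2^{-n}\prod_{h<l}\eta_h=2\eta_l,$$
so the coalition blocks $z$.

**Case II (only $m$ is saturated).** The coalition $I\cup O$ leaves. It sustains the firms of $I=\{1,\dots,s\}$, so Lemma 7 lets it raise all their shares. Firm $m$ falls to accuracy $P_m(C\setminus I)=\rho_m$. Each firm in $O$ now has share at least
$$2^{-n}\prod_{h<m}\eta_h=2\eta_m,$$
so this coalition blocks $z$.

**Case III (no firm is saturated).** The set $C$ is self-sufficient, so it blocks $z$ by Lemma 7.

This proves the first statement. For the second, define
$$\gamma(z)=\sup_{(S,y)}\ \min_{i\in S}\frac{u_i(y)}{u_i(z)}.$$
As a supremum of continuous functions, $\gamma$ is lower semicontinuous. It exceeds $1$ everywhere on the compact set $Z$, so $\gamma>\kappa$ on $Z$ for some $\kappa>1$.

Choose $K\ge1$ with $\kappa^K\ge\beta$. The functions $u_i^K$ form a continuous market, in which some customers buy nothing. Every exchange in this market is $\beta$-blocked. ∎

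This completes the proof of Theorem 1.

## 5 Standard Accuracy Functions

**Complementary data.**

**Definition 4 (Bottleneck accuracy).** The function $P_i$ is *bottleneck* if
$$P_i(A\cap B)=\min\{P_i(A),P_i(B)\}\qquad\text{for all }A,B\ni i.$$
Equivalently, by induction, $P_i(N\setminus D)=\min_{k\in D}P_i(N\setminus\{k\})$ for every nonempty $D\subseteq N\setminus\{i\}$.

Every function $P_i(x_i)=\min_k\varphi_{ik}(x_{i,k})$, with continuous nondecreasing $\varphi_{ik}\ge0$, is bottleneck. One example is worst-domain accuracy, as in agnostic federated learning [21], when performance on each domain depends only on the data received from that domain's owner. Another is the number of complete records when each firm holds different features of the same population.

**Corollary 1.** *Bottleneck accuracy functions are universally stable.*

*Proof.* Suppose $I$ witnesses that a consortium $C$ is replaceable. Both $C$ and $I\cup(N\setminus C)$ sustain each firm in $I$. Their intersection is $I$, so $I$ is self-sufficient. This contradicts the minimality of $C$. ∎

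**Linear and other strictly increasing functions.** Suppose each firm $i$ has a set of *suppliers*. Adding a supplier to $T$ always raises $P_i(T)$ strictly, and adding any other firm never changes it. Any strictly increasing function of $\sum_j a_{ij}x_{i,j}$, with $a_{ij}\ge0$, has this form. Draw an arc from each supplier to the firm it supplies.

Let $\tau_i^+$ be the least value $P_i(T)$ above $b_i$, or $\infty$ if there is none.

**Corollary 2.** *Such functions are universally stable if and only if every firm on a directed cycle has exactly one supplier.*

*Proof.* Assume the condition. Singleton consortia are irreplaceable, so let $C$ be a consortium with $|C|\ge2$. Every member has a target above its stand-alone accuracy, and hence a supplier in $C$. Thus $C$ contains a cycle. The firms on this cycle have no other suppliers, so the cycle is self-sufficient and equals $C$. Every nonempty $I\subsetneq C$ contains a firm whose only supplier lies in $C\setminus I$. Hence $C$ is irreplaceable.

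Otherwise, take a shortest cycle $C$ among those containing a firm $j$ with at least two suppliers. It has no chord, since a chord would give a shorter cycle through a firm with two suppliers. So $C$ is a consortium at $\tau^+$, and $j$ has a supplier outside $C$. The set $I=\{j\}$ shows that $C$ is replaceable. ∎

**A shared prediction task.**

**Corollary 3.**

*(a) Suppose $P_i(T)=f(T)$ for a common function $f$, and all stand-alone accuracies are equal. These functions are universally stable if and only if they are bottleneck.*

*(b) Let $G_1,\dots,G_d$ partition $N$ into $d\ge2$ nonempty groups, and let*
$$P_i(x_i)=\min_{a\le d}\ \alpha_{a,i}\sum_{j\in G_a}x_{i,j},\qquad\alpha_{a,i}>0.$$
*These functions are universally stable if and only if every group is a singleton.*

*Proof.* Corollary 1 gives sufficiency in both parts.

For (a), suppose $A\cap B\ne\emptyset$ and $f(A\cap B)<\theta=\min\{f(A),f(B)\}$. Use the constant target $\theta$, and choose consortia $C\subseteq A$ and $C'\subseteq B$. They are distinct, since $f(A\cap B)<\theta$. Also $|C|\ge2$, since $\theta$ exceeds the common stand-alone accuracy. Pick $k\in C\setminus C'$. As $C'\subseteq N\setminus\{k\}$, the set $I=C\setminus\{k\}$ shows that $C$ is replaceable.

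For (b), the consortia at $\tau^+$ are the sets with exactly one firm from each group. Take such a set $C$, and $k\in C$ from a group with at least two firms. Again $I=C\setminus\{k\}$ shows that $C$ is replaceable. ∎

**Logit markets.** Example 1 shows that a universally stable profile can contain a non-bottleneck function. Nevertheless, the bottleneck class cannot be enlarged by any function with positive stand-alone accuracy, even for one fixed logit rule. The proof is in Appendix A.

**Theorem 4.** *Let $g$ be continuous and strictly increasing with $g(0)=0$. Suppose $P_j$ is not bottleneck and $b_j>0$. Then there are accuracy functions for the other $n-1$ firms, each constant or affine in the fraction of $j$'s data received, for which the logit market has no core-stable exchange.*

## 6 Computing a Core

Call the consortia at $\tau^+$ *blocks*. They are the minimal sets in which every member gains accuracy. The accuracy functions are *one-tier* if $P_i(B)=P_i(N)$ for every block $B$ and every $i\in B$. The stable cases of Corollaries 2 and 3(b) are one-tier.

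**Theorem 5.** *Suppose the accuracy functions are universally stable and one-tier. Give each firm a grid of at most $L$ accuracies in $[b_i,P_i(N)]$, including both endpoints. In any market, one can find a grid profile that is not blocked by any deviation whose members use grid accuracies. This takes $O(n^3L)$ evaluations of $u$ and polynomially many evaluations of the $P_i$.*

If $u$ is $\Lambda$-Lipschitz in the maximum norm, take grids of mesh $\varepsilon/\Lambda$. Rounding the members' accuracies down shows that no deviation at all raises every member's share by more than $\varepsilon$.

The algorithm starts with no exchange. It repeatedly selects a minimal group of blocks that can improve even when all unselected blocks have full accuracy, while keeping the promises made earlier. It then promises this group a weakly Pareto-optimal improvement. Appendix B gives the details. The complexity of finding a core for general universally stable functions remains open.

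## A Omitted Proofs in Section 5

*Proof of Theorem 4.* Choose a minimal nonempty $D\subseteq N\setminus\{j\}$ such that
$$P_j(N\setminus D)<\min_{k\in D}P_j(N\setminus\{k\}).$$
Then $|D|\ge2$. Fix $k\in D$, and put $O=D\setminus\{k\}$ and $H=N\setminus(D\cup\{j\})$.

Call $g(z_i)$ the *weight* of firm $i$. Define
$$w_0=g(b_j)>0,\qquad w_{\max}=g(P_j(N)),\qquad w_-=g(P_j(N\setminus D)),$$
$$w_+=g\bigl(\min\{P_j(N\setminus\{k\}),\,P_j(N\setminus O)\}\bigr).$$
By minimality of $D$, we have $P_j(N\setminus O)=\min_{o\in O}P_j(N\setminus\{o\})$. Hence $w_+>w_-$.

Let $M=nw_{\max}/w_0$. Choose $\varepsilon\in(0,1)$ so small that $M\varepsilon$ lies in the range of $g$ and
$$(1+\varepsilon)(w_-+nM\varepsilon)<w_+.\tag{3}$$
Give every firm other than $j$ stand-alone weight $\varepsilon$. The firms in $O$ have constant accuracy. The remaining accuracies increase affinely with the fraction of $j$'s data received. With all of it, firm $k$ has weight $\varepsilon(1+\varepsilon)$, and each firm in $H$ has weight $M\varepsilon$.

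Fix an exchange. We use the first case that applies.

**Case I (some firm in $H$ has weight $M\varepsilon$).** The share of $j$ is at most
$$\frac{w_{\max}}{w_{\max}+M\varepsilon}=\frac{w_0}{w_0+n\varepsilon}.$$
By leaving alone, $j$ obtains $w_0/(w_0+(n-1)\varepsilon)$, which is larger.

**Case II ($j$ has weight at least $w_+$).** Every firm in $D$ has share at most $\varepsilon(1+\varepsilon)/w_+$. If $D$ leaves, the weight of $j$ falls to $w_-$, and each member of $D$ obtains at least $\varepsilon/(w_-+nM\varepsilon)$. By (3), the coalition $D$ blocks.

**Case III ($k$ has weight above $\varepsilon$).** The weight of $j$ is below $w_+$, so $N\setminus\{k\}$ can leave and keep all its members' weights unchanged. The weight of $k$ falls to $\varepsilon$, and every member gains.

**Case IV (otherwise).** The weight of $j$ is below $w_+$, the weights in $H$ are below $M\varepsilon$, and $k$ has weight $\varepsilon$. So $N\setminus O$ can leave and multiply all its members' weights by a common factor slightly above one. The firms in $O$ keep their positive weights, so every member gains. ∎

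## B Omitted Proofs in Section 6

We prove Theorem 5.

**Finding the blocks.** By Lemma 1, the blocks are disjoint. To find the largest self-sufficient subset of a given set at $\tau^+$, repeatedly delete a firm that has only its stand-alone accuracy in the current set. Trying to delete each remaining firm in turn, and repeating this procedure after each attempt, gives a block. Remove the block and continue until none remains. This takes polynomially many accuracy evaluations.

Let $V$ be the union of the blocks. Firms outside $V$ will receive no data.

**Ascent.** Let $X$ be a union of blocks. Give each firm in $X$ a *requirement*, meaning a weak or strict lower bound on its share. A profile *serves* $X$ if its coordinates in $X$ are on the grids and all these requirements hold. It *secures* $X$ if, in addition, the firms of $V\setminus X$ have full accuracy $P_i(N)$ and the firms outside $V$ have accuracy $b_i$.

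An *ascent* repeatedly takes a firm in $X$ that misses its requirement and raises its accuracy by one grid step. Suppose the current profile $y$ is below a serving profile $z$, and firm $i$ misses its requirement at $y$. By (1), $y_i<z_i$, so the step keeps the profile below $z$.

Consequently, an ascent from $b$ finds the least serving profile whenever one exists. Starting instead with $V\setminus X$ at full accuracy finds the least securing profile. A firm that misses its requirement at full accuracy certifies that no such profile exists. An ascent takes $O(nL)$ evaluations.

**The algorithm.** Start with $A_0=\emptyset$ and $\ell^0=b$. At stage $s$, each $i\in A_{s-1}$ has a requirement $u_i\ge c_i$. Call a nonempty union $W$ of blocks outside $A_{s-1}$ *improving* if $A_{s-1}\cup W$ can be secured under the additional requirements $u_i>u_i(\ell^{s-1})$ for $i\in W$.

1. If no improving set exists, output $\ell^{s-1}$.
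2. Otherwise, choose a minimal improving set $W_s$. Choose a securing profile $z^s$ such that no securing profile gives every firm of $W_s$ a larger share.
3. Set $c_i=u_i(z^s)$ for $i\in W_s$, and $A_s=A_{s-1}\cup W_s$. Let $\ell^s$ be the least profile serving $A_s$ under the requirements $u_i\ge c_i$.

The profile $\ell^s$ exists because $z^s$ serves $A_s$, and it equals $b$ outside $A_s$. Let $z^0$ have full accuracy on $V$ and equal $b$ elsewhere.

**Running time.** We can find the largest improving subset of a given union $W$ with one ascent. Start with $V\setminus(A_{s-1}\cup W)$ at full accuracy and all other firms at $b$. Whenever a firm of $W$ misses its requirement at full accuracy, delete its block from $W$ and put the block at full accuracy.

The current profile stays below $z^{s-1}$ and below every profile witnessing an improving subset. Hence no firm of $A_{s-1}$ gets stuck, and no block of an improving subset is deleted. The final set is the largest improving subset, or is empty if there is none.

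Trying to delete each block in turn finds a minimal improving set with $O(n)$ ascents. To obtain $z^s$, repeatedly require every firm of $W_s$ to exceed its current share, and resume the ascent. Keep the last successful profile. Accuracies only rise, so this costs $O(nL)$ evaluations in total. There are at most $n+1$ stages, giving $O(n^3L)$ evaluations.

**Correctness.** Let $\ell^p$ be the output, and put $W_{p+1}=V\setminus A_p$. Suppose a deviation $(S,y)$, whose members use grid accuracies, blocks $\ell^p$.

If $S\cap V=\emptyset$, then $S$ contains no block, so some $i\in S$ has $y_i=b_i=\ell_i^p$. All blocks have full accuracy in $y$, so $y\ge\ell^p$. By (1), firm $i$ does not gain, a contradiction.

Otherwise, replace $S$ by $S\cap V$, and lower $y$ to $b$ outside $V$. The remaining members still gain, and the following facts hold.

- **(a)** Every block disjoint from $S$ has full accuracy in $y$. This follows from the one-tier assumption.
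- **(b)** If $S$ *splits* a block, meaning that it contains some but not all of its firms, then the block contains a firm $i\in S$ with $y_i=b_i$. This follows from irreplaceability at $\tau^+$.
- **(c)** Every $i\in S\cap W_s$ has $u_i(y)>u_i(\ell^{s-1})$, and also $u_i(y)>c_i$ if $s\le p$. For $s\le p$, this follows from $u_i(\ell^p)\ge c_i>u_i(\ell^{s-1})$. For $s=p+1$, it is the blocking condition.

We show by induction that $S$ splits no block. Suppose it splits none in $A_{s-1}$. Let $w$ be the coordinatewise minimum of $y$ and $z^{s-1}$. By (a), each $i\in A_{s-1}$ either has $w_i=z_i^{s-1}$, or belongs to $S$ and has $w_i=y_i$. In both cases, (1) shows that its requirement holds at $w$. Thus $w$ serves $A_{s-1}$, and
$$y\ge w\ge\ell^{s-1}.$$
If $S$ split a block in $W_s$, the firm given by (b) would have $y_i=\ell_i^{s-1}$. Then (1) would contradict (c).

Finally, let $s$ be the largest index with $W=S\cap W_s\ne\emptyset$, and define $w$ as above. It serves $A_{s-1}$ and has full accuracy on $V\setminus(A_{s-1}\cup W)$. It agrees with $y$ on $W$, so $u_i(w)\ge u_i(y)$ for $i\in W$. By (c), $W$ is improving at stage $s$.

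For $s=p+1$, this contradicts termination. For $s\le p$, minimality gives $W=W_s$. Then $w$ gives every firm in $W_s$ more than $c_i$, contradicting the choice of $z^s$. ∎
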